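# Which Critic Should the Actor Follow? A Sharp Discount Threshold for Tabular Target-Based Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target-based actor-critic algorithm keeps two value estimates, and its actor can follow either one. It also has three timescales, which can be ordered in six ways. The existing analysis makes the actor slowest, and then the choice of estimate does not matter. We settle all twelve combinations for tabular problems with two actions and bounded softmax logits. Ten converge almost surely to the optimal value for every discount factor $\gamma$. In the other two, the target is slowest and the actor follows the online critic. These converge on every problem if and only if $\gamma\le 1/2$. For each $\gamma>1/2$ we construct a problem on which, from every initialization and with positive probability, the policy cycles forever and earns an arbitrarily small fraction of the optimal return. A Polyak-averaged target can therefore defeat an algorithm that is tabular, on-policy and persistently exploring, even when its timescales are fully separated.

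## 1 INTRODUCTION

Many actor-critic methods hold two copies of the value function [12, 7]. An online critic is fitted to sampled transitions, and a target variable, which averages past critics, supplies the values for bootstrapping. Targets were introduced to counter instabilities caused by function approximation [13]. With a lookup table there is no such instability, so one expects a slow target to cost time and nothing else.

Barakat, Bianchi and Lehmann [1] analyzed such an algorithm with the critic fastest, the target in the middle and the actor slowest. Their algorithm computes two temporal difference (TD) errors. The one given to the critic bootstraps from the target, and the one given to the actor bootstraps from the online critic. They remark that the actor could use the critic's error instead, since both value estimates track the same limit.

That reasoning needs the actor to be slowest. Yet the purpose of a target is to stay nearly frozen while learning takes place, which suggests making the target slowest. The two estimates may then disagree forever. We ask: *for which orders of the three timescales does it matter which estimate the actor follows?*

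We answer this for tabular problems with two actions. First, we prove convergence to the optimum when the actor or the critic is slowest, when the target is slowest and the actor follows it, and in all cases when $\gamma\le1/2$. Second, and this is the main result, we show that the remaining case fails for every $\gamma>1/2$. A single Markov decision process (MDP) works for all polynomial schedules with a slowest target, whatever the relative speed of actor and critic.

The failure has a simple cause. The actor sees a gain in the online critic and pays to reach it. The critic, which reads the target, records the payment but not the gain. Other states react to this apparent loss, and on-policy sampling keeps their mistakes from being averaged away. The proofs are in the appendix.

## 2 RELATED WORK

**Convergence results.** Konda and Borkar [9] proved convergence of tabular actor-critic algorithms with a slow actor, including one with clipped softmax logits. Bhatnagar, Borkar and Guin [4] showed that the two timescales can be exchanged, which turns policy iteration into value iteration. Parts (b) to (d) of Th. 5.2 carry these two ideas over to three timescales. For linear critics with a target, [1] proves approximate stationarity for one order of the timescales.

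Other analyses of targets concern policy evaluation [11, 6] or Q-learning [17, 10, 15]. They involve no actor reading one estimate while the critic bootstraps from another. That asymmetry is present in Double DQN [14]. Fujimoto et al. [7] recommended slowing the policy updates on empirical grounds.

**Counterexamples.** The closest negative result is due to Williams and Baird [16]; see also [3]. They showed that tabular asynchronous policy iteration can cycle under a suitably chosen order of updates. The use of a ring of states and the role of the value $1/2$ go back to that work. Sensitivity to update frequencies is also known for optimistic policy iteration [2]. In our example nobody chooses the order of updates: it is generated by the algorithm's own trajectory. The failure also survives vanishing stepsizes and full separation of timescales, which suffice for convergence without a target [9, 4].

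*Table 1: The closest results.*

| | Target | Slowest variable | Updated states | Conclusion |
|---|---|---|---|---|
| [16] | no | none | prescribed | can cycle |
| [9] | no | actor | sampled | converges |
| [4] | no | critic | sampled | converges |
| [1] | yes | actor | on-policy | approximate stationarity |
| **This paper** | yes | any of the three | on-policy | converges or fails, with a sharp threshold |

## 3 PRELIMINARIES

**Notation.** The norm $\|\cdot\|$ is the maximum norm. Inequalities, maxima and limits of vectors are coordinatewise. We write $\sigma(x)=1/(1+e^{-x})$, and $\mathrm{clip}_B$ is the projection onto $[-B,B]$.

### 3.1 Markov decision process

The MDP has a finite state space $\mathcal S$, actions $\{0,1\}$, a kernel $p$ and a discount factor $\gamma\in(0,1)$. Rewards lie in $[-U_R,U_R]$ and have mean $R(s,a)$. The initial distribution $\rho$ has full support. For $V\in\mathbb R^{\mathcal S}$, let
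$$Q_V(s,a)=R(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s'),\qquad \Delta_V(s)=Q_V(s,1)-Q_V(s,0).$$

### 3.2 Policy class and objective

Policies are given by $\pi_\theta(1|s)=\sigma(\theta(s))$ with $\theta\in\Theta=[-B,B]^{\mathcal S}$, where $B>0$. Bounding the logits, as in [9, 4], keeps the actor parameter bounded and all action probabilities away from zero. Both properties are assumed in [1]. Define
$$T_\theta V(s)=Q_V(s,0)+\sigma(\theta(s))\Delta_V(s),\qquad TV=\max_{\theta\in\Theta}T_\theta V .$$
These operators are monotone $\gamma$-contractions, with fixed points $V_\theta$ and $V_*$. The return is $J(\theta)=\sum_s\rho(s)V_\theta(s)$. Its maximum over $\Theta$ is $J_*=\sum_s\rho(s)V_*(s)$.

## 4 TARGET-BASED ACTOR-CRITIC ALGORITHM

We study the algorithm of [1] with one-hot features and clipped logits.

> **Algorithm 1.** Start at time $t_0$ from any state and any $(\theta,\omega,\bar\omega)\in\Theta\times\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal S}$. At each time $t\ge t_0$, with $s=\tilde S_t$:
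>
> 1. Draw $\tilde A_t\sim\pi_{\theta_t}(\cdot|s)$ and $S_{t+1}\sim p(\cdot|s,\tilde A_t)$, and observe $R_{t+1}$.
> 2. Set $\delta_{t+1}=R_{t+1}+\gamma\omega_t(S_{t+1})-\omega_t(s)$ and $\bar\delta_{t+1}=R_{t+1}+\gamma\bar\omega_t(S_{t+1})-\omega_t(s)$.
> 3. Actor: $\theta_{t+1}(s)=\mathrm{clip}_B\big[\theta_t(s)+\frac{\alpha_t}{1-\gamma}\hat\delta_{t+1}(\tilde A_t-\sigma(\theta_t(s)))\big]$.
> 4. Critic: $\omega_{t+1}(s)=\omega_t(s)+\beta_t\bar\delta_{t+1}$.
> 5. Target: $\bar\omega_{t+1}=\bar\omega_t+\xi_t(\omega_{t+1}-\bar\omega_t)$.
> 6. With probability $\gamma$ set $\tilde S_{t+1}=S_{t+1}$. Otherwise draw $\tilde S_{t+1}\sim\rho$.

Steps 3 and 4 leave the other coordinates unchanged. The actor *follows the online critic* if $\hat\delta=\delta$, which is the algorithm as stated in [1]. It *follows the target* if $\hat\delta=\bar\delta$, which is the simplification suggested there.

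## 5 CONVERGENCE ANALYSIS

We use polynomial stepsizes and impose no order on them.

**Assumption 5.1 (stepsizes).** We have $\alpha_t=c_1(1+t)^{-\alpha}$, $\xi_t=c_2(1+t)^{-\xi}$ and $\beta_t=c_3(1+t)^{-\beta}$, where $c_1>0$ and $c_2,c_3,\alpha,\xi,\beta\in(0,1]$.

A variable is *slowest* if its exponent is strictly larger than the other two. The algorithm *converges to the optimum* if $\omega_t$, $\bar\omega_t$ and $V_{\theta_t}$ all tend to $V_*$ with probability one (w.p.1), from every initialization.

**Theorem 5.2.** Under Assumption 5.1, Algorithm 1 converges to the optimum in each of the following cases:

- (a) $\gamma\le1/2$;
- (b) the actor is slowest;
- (c) the critic is slowest;
- (d) the target is slowest and the actor follows the target.

In cases (a) to (c) the actor may follow either estimate.

The remaining case is also safe if the policy has no influence on which states are updated.

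**Proposition 5.3.** Let Assumption 5.1 hold, with the target slowest and the actor following the online critic. Replace step 6 by an independent draw of $\tilde S_{t+1}$ from a fixed distribution of full support. Then the algorithm converges to the optimum for every $\gamma\in(0,1)$.

## 6 NON-CONVERGENCE ANALYSIS

### 6.1 Main result

**Theorem 6.1.** Let $\gamma\in(1/2,1)$ and $\varepsilon>0$. There exist an MDP as in Sec. 3, with $U_R=6$, and a number $B_0$ such that the following holds for every $B\ge B_0$.

The optimal return satisfies $J_*\ge1/8$. Let the actor follow the online critic, and take any stepsizes satisfying Assumption 5.1 with the target slowest. Let $\mathcal E$ be the event
$$|J(\theta_t)|\le\varepsilon\ \text{ for all large }t,\quad\text{and }(\theta_t)\text{ does not converge}.$$

1. For every $t_0$ and every initialization, $\mathbb P(\mathcal E)>0$.
2. There is a nonempty relatively open set of initializations on which $\mathbb P(\mathcal E)\to1$ uniformly as $t_0\to\infty$.

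The exponents $\alpha$ and $\beta$ may be in either order, or equal. Combining Ths. 5.2 and 6.1 gives the classification.

**Corollary 6.2.** Suppose the three exponents are distinct. Algorithm 1 converges to the optimum for every two-action MDP and every $B$ exactly for the following discount factors.

| Slowest variable | Actor follows the target | Actor follows the online critic |
|---|---|---|
| actor | all $\gamma$ | all $\gamma$ |
| critic | all $\gamma$ | all $\gamma$ |
| target | all $\gamma$ | $\gamma\le1/2$ |

**Remark 6.3.** In Th. 6.1, every state-action pair is sampled with positive frequency. Replacing $\delta$ by $\bar\delta$ in step 3 restores convergence with the same MDP, clipping and stepsizes. The failure is therefore not a local optimum of the policy class.

### 6.2 The MDP

Fix $g$ with $1/2<g<\min(\gamma,0.55)$. Set
$$r_0=\tfrac18,\qquad r_j=g\,r_{j-1}+\tfrac12 .$$
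This sequence increases to $1/(2(1-g))$, which exceeds $1$ because $g>1/2$. Let $k$ be the first index with $r_k\ge1$. Then $k\ge1$ and $r_k\le1.05$.

The MDP has an entry state $o$, an absorbing state $\dagger$ with zero reward, and $n$ *modules* indexed by $i\in\mathbb Z/n\mathbb Z$. Module $i$ consists of a state $L_i$ and a *chain* $H_{i,0},\dots,H_{i,k}$. The *weight* of a transition is $\gamma$ times its probability. All probability not listed below goes to $\dagger$.

| State | Action | Mean reward | Weights |
|---|---|---|---|
| $L_i$ | 0 | $0$ | $g$ to $L_{i+1}$ |
| $L_i$ | 1 | $1$ | $g$ to $H_{i+1,k}$ |
| $H_{i,j}$ | 0 | $-r_j$ | $g$ to $L_i$, $\ \eta$ to $L_{i-1}$, $\ \eta^2$ to $L_{i+1}$ |
| $H_{i,j}$ | 1 | $0$ | $g$ to $H_{i,j-1}$ if $j\ge1$ |
| $o$ | 0 | $0$ | none |
| $o$ | 1 | $-1/4$ | $g/n$ to each $L_i$ |

Outside $\dagger$, each reward is its mean plus an independent noise $\pm4$ with equal probabilities. This noise is needed only for item 1 of Th. 6.1. The distribution $\rho$ puts mass $(1-\zeta)/2$ on $o$, spreads $(1-\zeta)/2$ evenly over the chain states, and spreads $\zeta$ evenly over the rest. The parameters $\eta,n,\zeta$ are chosen in Appendix C.

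**Mechanism.** Suppose that $\bar\omega\approx0$. The online value of a state is then close to the mean reward of the action it plays. In a resting module, $L_i$ plays 0, the chain plays 1, and all values are near zero. Action 1 is better at $L_i$, but that state is seldom visited.

When $L_i$ does learn action 1, its online value rises to $1$. The state $H_{i,0}$ then pays $r_0$ to move there, and its own online value falls to $-r_0$. This makes $H_{i,1}$ switch at a larger cost, and so on, until the value of $H_{i,k}$ is about $-r_k\le-1$. At $L_{i-1}$, action 1 now appears to be worth at most $1-g$ and action 0 appears to be worth $g$. So $L_{i-1}$ unlearns its correct action.

Meanwhile the weight $\eta^2$ lets $L_{i+1}$ learn. One active module thus travels around the ring, erasing the previous discovery at each step. Each module is active for a small fraction of the time, so the target does stay near zero, and the actor at $o$ never pays to enter the ring.

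## 7 CONCLUSION AND FUTURE WORK

The two TD errors of a target-based actor-critic algorithm give the same limit when the actor or the critic is slowest. When the target is slowest, only the target-based error is safe for all discount factors, even with a lookup table.

Our convergence results are limited to two actions. The counterexample uses clipped logits and a large MDP, and we do not quantify the failure probability from a typical initialization. Natural next steps are to find the threshold for larger action sets, to treat unclipped logits, and to determine how long a replay buffer must be to recover Prop. 5.3.

## References

[1] A. Barakat, P. Bianchi, J. Lehmann. Analysis of a target-based actor-critic algorithm with linear function approximation. AISTATS, 2022.

[2] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] D. Bertsekas, H. Yu. Distributed asynchronous policy iteration in dynamic programming. Allerton Conference, 2010.

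[4] S. Bhatnagar, V. Borkar, S. Guin. Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470.

[5] V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[6] M. Fellows, M. Smith, S. Whiteson. Why target networks stabilise temporal difference methods. ICML, 2023.

[7] S. Fujimoto, H. van Hoof, D. Meger. Addressing function approximation error in actor-critic methods. ICML, 2018.

[8] E. Hazan. *Introduction to Online Convex Optimization*. Foundations and Trends in Optimization, 2016.

[9] V. Konda, V. Borkar. Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.*, 1999.

[10] D. Lee. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645.

[11] D. Lee, N. He. Target-based temporal-difference learning. ICML, 2019.

[12] T. Lillicrap et al. Continuous control with deep reinforcement learning. ICLR, 2016.

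[13] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[14] H. van Hasselt, A. Guez, D. Silver. Deep reinforcement learning with double Q-learning. AAAI, 2016.

[15] S. Weissmann, T. Aach, B. Wille, S. Kassing, L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911.

[16] R. Williams, L. Baird. Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.

[17] S. Zhang, H. Yao, S. Whiteson. Breaking the deadly triad with a target network. ICML, 2021.

---

## A Pathwise estimates

Let $\mathcal F_t$ be the history up to and including $\tilde S_t$, and let $I_t(s)=\mathbf 1\{\tilde S_t=s\}$. Steps 4 and 5 are convex combinations. Hence $\|\omega_t\|$ and $\|\bar\omega_t\|$ never exceed
$$U=\max\{\|\omega_{t_0}\|,\|\bar\omega_{t_0}\|,U_R/(1-\gamma)\}.$$
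Let $\hat\omega_t\in\{\omega_t,\bar\omega_t\}$ be the estimate that the actor follows, and set
$$\Delta_t=\Delta_{\hat\omega_t},\qquad y_t=T_{\theta_t}\bar\omega_t .$$

Given $\mathcal F_t$ with $\tilde S_t=s$, the mean of $\hat\delta_{t+1}(\tilde A_t-\sigma(\theta_t(s)))$ is $\sigma'(\theta_t(s))\Delta_t(s)$. We remove the factor $\sigma'$ by a change of variable. Let $h(x)=2x+2\sinh x$, so that $h'=1/\sigma'$, and define
$$z_t(s)=\frac{h(\theta_t(s))}{h(B)}\in[-1,1],\qquad \hat\alpha_t=\frac{\alpha_t}{(1-\gamma)h(B)},\qquad \tau_t=\frac1{\hat\alpha_t}+\frac1{\beta_t}.$$
Since $h$ is increasing and odd, Taylor's formula gives
$$z_{t+1}(s)=\mathrm{clip}_1\Big[z_t(s)+\hat\alpha_tI_t(s)\big(\Delta_t(s)+O(\alpha_t)\big)+\hat\alpha_tZ^{\rm a}_{t+1}(s)\Big].\tag{1}$$
The critic satisfies
$$\omega_{t+1}(s)=\omega_t(s)+\beta_tI_t(s)\big(y_t(s)-\omega_t(s)\big)+\beta_tZ^{\rm c}_{t+1}(s).\tag{2}$$
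Here $Z^{\rm a}_{t+1}(s)$ and $Z^{\rm c}_{t+1}(s)$ are martingale differences bounded by a constant times $I_t(s)$.

**Lemma A.1.** Let $(Z_{t+1})$ be martingale differences with $|Z_{t+1}|\le bI_t$, where $b$ is a constant and $I_t\in\{0,1\}$ is $\mathcal F_t$-measurable. Fix $u$ and deterministic weights $0<w_t\le w$ for $t\ge u$. With probability at least $1-2\exp(-w^{-1/4})$, for all $v>u$,
$$\Big|\sum_{t=u}^{v-1}w_tZ_{t+1}\Big|\le w^{1/4}+\frac{b^2}{2}w^{1/2}\sum_{t=u}^{v-1}w_tI_t .$$

*Proof.* By Hoeffding's lemma, $\exp\big(\lambda\sum w_tZ_{t+1}-\tfrac12\lambda^2b^2\sum w_t^2I_t\big)$ is a supermartingale. Apply the maximal inequality at level $\exp(w^{-1/4})$ with $\lambda=\pm w^{-1/2}$. ∎

We apply the lemma for every $u\ge t_0$, with the weights $\hat\alpha_t$, $\beta_t$ and the constant weight $1/\tau_u$, to the following finitely many martingale differences:

- $Z^{\rm a}_{t+1}(s)$ and $Z^{\rm c}_{t+1}(s)$;
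- $I_t(s)\big(\mathbf 1\{\tilde A_t=a\}-\pi_{\theta_t}(a|s)\big)$;
- $I_{t+1}(s)-\gamma p(s|\tilde S_t,\tilde A_t)-(1-\gamma)\rho(s)$, for which we take $I_t\equiv1$ in the lemma.

The failure probabilities are summable in $u$. So w.p.1 the bounds hold for all large $u$. They hold for all $u\ge t_0$ with probability tending to one as $t_0\to\infty$. **From now on we work on paths where they hold.** In a statement about a time interval $[u,v)$, the symbol $o(1)$ denotes a term with a deterministic bound that tends to zero as $u\to\infty$, uniformly in $v$.

Let $N_s$ and $N_{s,a}$ count the visits to $s$ and to $(s,a)$ during $[u,v)$. The constant weights give
$$N_s=(1-\gamma)\rho(s)(v-u)+\sum_{s',a}\gamma p(s|s',a)N_{s',a}+o(\tau_u+v-u),\tag{3}$$
$$N_{s,a}=\sum_{t=u}^{v-1}I_t(s)\pi_{\theta_t}(a|s)+o(\tau_u+v-u).\tag{4}$$

Define the *local times*
$$\ell^{\rm a}_s[u,v)=\sum_{t=u}^{v-1}\hat\alpha_tI_t(s),\qquad \ell^{\rm c}_s[u,v)=\sum_{t=u}^{v-1}\beta_tI_t(s).$$
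For nonincreasing weights, $\sum_{t=u}^{v-1} w_tI_{t+1}(s)\le w_u+\sum_{t=u}^{v-1} w_tI_t(s)$. With $c_0=\frac12(1-\gamma)\min_s\rho(s)$, the restarts therefore give, for large $u$,
$$\ell^{\rm a}_s[u,v)\ge c_0\sum_{t=u}^{v-1}\hat\alpha_t-o(1),\qquad \ell^{\rm c}_s[u,v)\ge c_0\sum_{t=u}^{v-1}\beta_t-o(1).\tag{5}$$

**Lemma A.2.** Fix $d>0$. For large $u$ the following statements hold, as do their mirror images under a change of sign.

- (i) If $\Delta_t(s)\ge d$ on $[u,v)$, then $z_v(s)\ge\min\{1,\ z_u(s)+(d-o(1))\ell^{\rm a}_s[u,v)\}-o(1)$.
- (ii) If $\Delta_t(s)\le d$ on $[u,v)$, then $z_v(s)\le z_u(s)+(d+o(1))\ell^{\rm a}_s[u,v)+o(1)$.
- (iii) If $y_t(s)\le y$ on $[u,v)$, then $\omega_v(s)\le\max\{y+d,\ \omega_u(s)-(d-o(1))\ell^{\rm c}_s[u,v)\}+o(1)$.

*Proof.* On any subinterval, the accumulated noise in (1) or (2) is at most $o(1)(1+\ell)$, where $\ell$ is the corresponding local time.

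(i) Let $u'$ be the last time in $[u,v]$ with $z(s)=1$, or $u'=u$ if there is none. Clipping from above is inactive after $u'$. Sum (1) from $u'$.

(ii) Argue in the same way from the last time with $z(s)=-1$.

(iii) If $\omega_t(s)>y+d$ throughout $[u,v)$, sum (2) from $u$. Otherwise let $u'$ be the last time in $[u,v)$ with $\omega(s)\le y+d$. Then $\omega_{u'+1}(s)\le y+d+o(1)$, and we sum (2) from $u'+1$. ∎

## B Proofs for Sec. 5: convergence

### B.1 Common estimates

All local times diverge by (5). Lem. A.2(iii) and step 5 therefore give
$$\liminf y_t\le\liminf\omega_t\le\liminf\bar\omega_t\le\limsup\bar\omega_t\le\limsup\omega_t\le\limsup y_t .\tag{6}$$
Let $M^+=\max_s\limsup_t(\omega_t-V_*)(s)$. Since $y_t\le T\bar\omega_t$, (6) gives $M^+\le\gamma M^+$, so $M^+\le0$. Set
$$M=\max_s\limsup_t\,(V_*-\omega_t)(s),\qquad \bar M=\max_s\limsup_t\,(V_*-\bar\omega_t)(s).$$
Then $0\le\bar M\le M$. Asymptotically $\hat\omega_t$ lies between $V_*-M$ and $V_*$, so
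$$\limsup_t|\Delta_t(s)-\Delta_{V_*}(s)|\le\gamma M.$$

If $|\Delta_{V_*}(s)|>\gamma M$, Lem. A.2(i) sends $\theta_t(s)$ to the optimal endpoint of $[-B,B]$, and $(V_*-T_{\theta_t}V_*)(s)\to0$. At any other state, $(V_*-T_\theta V_*)(s)\le(2\sigma(B)-1)\gamma M$ for all $\theta\in\Theta$. Thus
$$\limsup_t\|V_*-T_{\theta_t}V_*\|\le(2\sigma(B)-1)\gamma M.\tag{7}$$
By (6) and the definition of $y_t$, it follows that
$$M\le(2\sigma(B)-1)\gamma M+\gamma\bar M .\tag{8}$$

It is enough to prove $M=0$. Both value estimates then tend to $V_*$. So does $V_{\theta_t}$, by (7) and the bound $\|V_\theta-V_*\|\le\|T_\theta V_*-V_*\|/(1-\gamma)$.

When some variable is slowest, we use the usual quasi-static argument [5]. Fix $\chi$ below its exponent and above the other two. A *window* near time $t$ is an interval of length $\lceil t^\chi\rceil$. Over a bounded number of windows the slowest variable moves by $o(1)$. Over one window, the sums of the other two stepsizes tend to infinity, as do the corresponding local times.

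### B.2 Proof of Th. 5.2

**Case (a).** Inequality (8) gives $M\le2\sigma(B)\gamma M$, and $2\sigma(B)\gamma<1$.

**Cases (c) and (d).** In case (c), step 5 gives $\bar\omega_t-\omega_t\to0$. So in both cases $\hat\omega=\bar\omega_t+o(1)$ throughout the window ending at $t$.

Fix $d>0$. If $|\Delta_{\bar\omega_t}(s)|\ge2d$, Lem. A.2(i) puts $\theta_t(s)$ within $o(1)$ of the endpoint that is greedy for $\bar\omega_t$. At the other states, any policy loses at most $2d$. Hence $y_t-T\bar\omega_t\to0$, and (6) gives $M\le\gamma M$.

**Case (b).** Consider $2j$ consecutive windows ending at $t$. On them, $\theta=\theta_t+o(1)$. Suppose $\|\bar\omega-V_{\theta_t}\|\le m$ from the start of one window up to time $t$. By Lem. A.2(iii), $\|\omega-V_{\theta_t}\|\le\gamma m+o(1)$ from the end of that window. The same bound holds for $\bar\omega$ one window later. Starting from $m=2U$ and letting $j$ grow, we obtain
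$$\omega_t-V_{\theta_t}\to0,\qquad\bar\omega_t-V_{\theta_t}\to0.$$

View $J$ as a smooth function of $z\in[-1,1]^{\mathcal S}$. By the policy gradient theorem and the full support of $\rho$, the derivative $\partial J/\partial z(s)$ equals $\Delta_{V_\theta}(s)$ times a factor lying between two positive constants. The function
$$G(z)=\sum_s\Delta_{V_\theta}(s)^2\,\big|\operatorname{sign}\Delta_{V_\theta}(s)-z(s)\big|$$
is continuous. It vanishes only if $TV_\theta=V_\theta$, that is, only if $J=J_*$.

Fix a small $q>0$ and cut time into intervals $[u,v)$ with $\sum\hat\alpha_t=q+o(1)$. On such an interval $z$ moves by $O(q)$, and $\Delta_t=\Delta_{V_{\theta_u}}+O(q)+o(1)$. Expand $J$ around $z_u$.

- A state with $|\Delta_{V_{\theta_u}}(s)|$ below a large constant times $q$ contributes $O(q^2)$.
- At any other state, (5) and Lem. A.2(i) show that $z(s)$ moves toward $\operatorname{sign}\Delta_{V_{\theta_u}}(s)$. Up to $o(1)$, it either reaches that endpoint or moves by at least $c_0q|\Delta_{V_{\theta_u}}(s)|/2$.

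Therefore, for positive constants $c,c'$ independent of $q$,
$$J(z_v)\ge J(z_u)+cq\,G(z_u)-c'q^2-o(1).$$

For $\epsilon>0$, the function $G$ is bounded away from zero on $\{J\le J_*-\epsilon\}$. For small $q$, each late interval starting in this set increases $J$ by a fixed amount. Within any interval, $J$ changes by $O(q)$. Hence $\liminf J(\theta_t)\ge J_*-\epsilon-O(q)$, and so $J(\theta_t)\to J_*$. Since $V_\theta\le V_*$ and $\rho$ has full support, $V_{\theta_t}\to V_*$ and $M=0$. ∎

### B.3 Proof of Prop. 5.3

Let $\nu$ be the sampling distribution. Lem. A.2, the bounds (5) with $c_0=\frac12\min\nu$, and Sec. B.1 remain valid. By (8), it suffices to show that $\bar M=0$.

Write $\langle\cdot\rangle$ for the average over a window $[u,v)$. We use two facts. First, summation by parts gives $\langle(x_{t+1}-x_t)/w_t\rangle=o(1)$ for a bounded sequence $(x_t)$ and $w_t\in\{\hat\alpha_t,\beta_t\}$. Second, $\tilde S_t$ is independent of the earlier draws. So Lem. A.1, applied to the history before $\tilde S_t$ is drawn, lets us replace $I_t(s)$ by $\nu(s)$ in the averages below.

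For the critic, (2) now gives $\langle\omega_t\rangle=\langle T_{\theta_t}\bar\omega_t\rangle+o(1)$.

For the actor we use the potential argument of mirror descent [8]. Fix $s$ and $x\in\{\sigma(-B),\sigma(B)\}$. Let $\Psi$ have derivative $\Psi'(z)=\sigma(h^{-1}(h(B)z))-x$. This function is convex with its minimum in $[-1,1]$, so clipping does not increase it. Expand $\Psi(z_{t+1}(s))$ using (1), divide by $\hat\alpha_t$ and average. This gives $\langle(x-\sigma(\theta_t(s)))\Delta_t(s)\rangle\le o(1)$. Taking the better value of $x$ at each state,
$$T\langle\omega_t\rangle\le\langle T_{\theta_t}\omega_t\rangle+o(1).$$

Let $W(V)=\max_s(TV-V)(s)$, which is convex and Lipschitz. Lem. A.2(iii), applied on the window ending at $t$, gives $\omega_t\le T\bar\omega_t+o(1)$. Thus $\omega_t-\bar\omega_t\le W(\bar\omega_u)+o(1)$ on $[u,v)$, and
$$T\langle\omega_t\rangle-\langle\omega_t\rangle\le\langle T_{\theta_t}\omega_t-T_{\theta_t}\bar\omega_t\rangle+o(1)\le\gamma W(\bar\omega_u)+o(1).$$

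With $\lambda=\sum_{t=u}^{v-1}\xi_t$, step 5 gives $\bar\omega_v=(1-\lambda)\bar\omega_u+\lambda\langle\omega_t\rangle+o(\lambda)$. By convexity,
$$W(\bar\omega_v)\le\big(1-(1-\gamma)\lambda\big)W(\bar\omega_u)+o(\lambda).$$
Iterating over consecutive windows yields $\limsup W(\bar\omega_t)\le0$. Finally, $V_*-V\le W(V)/(1-\gamma)$ for every $V$, so $\bar M=0$. ∎

## C Proofs for Sec. 6: non-convergence

We first describe how single states respond while the target is near zero. We then follow the active module through one step around the ring, and show that neither the resting modules nor the target ever leave their ranges. Finally we show that this regime can be reached from any initialization.

### C.1 Constants and initial set

Set
$$\kappa=\frac{g-1/2}{10}<0.005,\qquad K=\frac{100}{\kappa},\qquad K_1=\frac{40K(k+1)^2}{1-\gamma}.$$
The letters $C$ and $C_1$ denote constants that depend only on $\gamma$ and $g$. The remaining parameters are chosen in the following order.

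1. Take $\eta>0$ with $\eta\le\kappa/10$, $g+2\eta<\gamma$ and $700C_1\eta\le\kappa$, where $C_1$ is the constant in (11).
2. Take $n\ge\max\{50/(\eta\kappa),16/\varepsilon\}$ and $\zeta=\eta^3/(3K_1n^2)$.
3. Take $B_0$ so that $\sigma(-h^{-1}(h(B)/20))\le\zeta$ for all $B\ge B_0$. Then, whenever $|z_t(s)|\ge0.05$, the less likely action at $s$ has probability at most $\zeta$.
4. Fix $B\ge B_0$ and the stepsizes, and take $t_0$ large.

Since $\alpha,\beta<\xi\le1$, we have $\tau_t=o(t)$ and $\xi_t\tau_t\to0$. On an interval of length $O(\tau_u)$ starting at $u$, all stepsizes are constant up to a factor $1+o(1)$. On such an interval we write $\tau=\tau_u$ and $D=K_1n\tau$. We omit the rounding of durations to integers, which affects counts by $O(1)$.

Define reference actions $a^\circ(s)$ as follows. In module 0, let $a^\circ(L_0)=1$ and $a^\circ(H_{0,j})=0$. For $i\ne0$, let $a^\circ(L_i)=0$ and $a^\circ(H_{i,j})=1$. Let $a^\circ(o)=0$.

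Let $\mathcal U$ be the relatively open set on which $\|\bar\omega\|<\kappa/100$, $|\omega(\dagger)|<\kappa/100$, and
$$(2a^\circ(s)-1)z(s)>0.99,\qquad|\omega(s)-R(s,a^\circ(s))|<\kappa/100\qquad(s\ne\dagger).$$

Until Sec. C.5, the algorithm starts in $\mathcal U$ and the bounds of Appendix A hold for all $u\ge t_0$. All estimates are uniform over $\mathcal U$ and the initial state. Because $\dagger$ is absorbing with zero reward, $|\omega_t(\dagger)|$ and $|\bar\omega_t(\dagger)|$ stay below $\kappa/100$.

We divide time into *phases* $[b_m,b_{m+1})$. Let $b_0=t_0$ and
$$e_m=\inf\{t\ge b_m:\omega_t(L_{m+1})>2/3\},\qquad b_{m+1}=e_m+5D/\eta,$$
where $D$ is evaluated at $b_m$. Let $t^*$ be the first time at which one of the following fails.

- **(H1)** $|\bar\omega_t(s)|\le\kappa$ for every module state $s$.
- **(H2)** If $b_m<t\le b_{m+1}$, then $\omega_t(L_i)\le0.9\kappa$ for all $i\not\equiv m,m+1 \pmod n$.

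Our goal is to prove that $t^*=\infty$.

### C.2 Response of a single state

Each action sends total weight at most $g+2\eta$ into the modules. So for $t<t^*$,
$$|Q_{\bar\omega_t}(s,a)-R(s,a)|\le0.6\kappa .\tag{9}$$
Apply Lem. A.2(iii) from time $t_0$ with $d=0.1\kappa$. For $t\le t^*$ we obtain
$$\omega_t(L_i)\in[-0.8\kappa,\ 1+0.8\kappa],\qquad\omega_t(H_{i,j})\in[-r_j-0.8\kappa,\ 0.8\kappa].\tag{10}$$

With the convention $\omega_t(H_{i,-1})=0$, the table in Sec. 6.2 gives
$$\Delta_t(L_i)=1+g\,\omega_t(H_{i+1,k})-g\,\omega_t(L_{i+1}),$$
$$\big|\Delta_t(H_{i,j})-r_j-g\,\omega_t(H_{i,j-1})+g\,\omega_t(L_i)\big|\le\kappa .$$

Say that $s$ is *pushed to $a$* at time $t$ if $(2a-1)\Delta_t(s)\ge\kappa$. Using (10), $r_j-gr_{j-1}=1/2$ and $g=1/2+10\kappa$, we get the following rules.

| | Condition at time $t$ | Consequence |
|---|---|---|
| (P1) | $\omega_t(L_i)\le\kappa$ | all $H_{i,j}$ are pushed to 1 |
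| (P2) | $\omega_t(L_i)\le2/3$ | all $H_{i,j}$ with $j\ge1$ are pushed to 1 |
| (P3) | $\omega_t(L_i)\ge1/2$ | $H_{i,0}$ is pushed to 0 |
| (P4) | $j\ge1$, $\ \omega_t(L_i)\ge1-\kappa$, $\ \omega_t(H_{i,j-1})\le-r_{j-1}+\kappa$ | $H_{i,j}$ is pushed to 0 |
| (P5) | $\omega_t(L_{i+1})\ge1-\kappa$, $\ \omega_t(H_{i+1,k})\le-r_k+\kappa$ | $L_i$ is pushed to 0 |
| (P6) | $\omega_t(H_{i+1,k})\ge-\kappa$ | $L_i$ is pushed to 1 |

The two tight cases are (P4), where $\Delta_t\le\frac12-g+3\kappa$, and (P5), where $\Delta_t\le1-2g+2\kappa$. Note also that (10) implies $\Delta_t(L_i)\le1.01$.

Before $t^*$, at most two of the values $\omega_t(L_i)$ exceed $\kappa$. Hence $\Delta_t(o)\le-\frac14+\frac2n+2\kappa\le-\kappa$. By Lem. A.2(i), $o$ plays action 1 with probability at most $\zeta$ up to time $t^*$.

Say that a module state $s$ is *locked on $a$* at time $v$ if one of the following holds:

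- $a=a^\circ(s)$, and $s$ is pushed to $a$ throughout $[t_0,v)$;
- there are $u\le u'\le v$ such that $s$ is pushed to $a$ throughout $[u,v)$, with $\ell^{\rm a}_s[u,u')\ge K$ and $\ell^{\rm c}_s[u',v)\ge K$.

A locked state stays locked as long as it is pushed to the same action.

**Lemma C.1.** If $s$ is locked on $a$ at time $v\le t^*$, then
$$(2a-1)z_v(s)\ge0.95,\qquad|\omega_v(s)-R(s,a)|\le0.8\kappa .$$

*Proof.* For a lock of the first kind, set $u'=t_0$. In both cases, Lem. A.2(i) with $d=\kappa$ gives $(2a-1)z_t(s)\ge0.99-o(1)$ on $[u',v]$. By (9),
$$|y_t(s)-R(s,a)|\le0.6\kappa+1.05\zeta\le0.65\kappa\quad\text{on }[u',v).$$
Apply Lem. A.2(iii) with $d=0.1\kappa$. For the first kind of lock, $\omega_{u'}(s)$ is already within $\kappa/100$ of $R(s,a)$. For the second kind, $dK=10$ exceeds the width of the intervals in (10). ∎

**Lemma C.2.** The following hold on intervals $[u,v)$ of length $O(\tau)$.

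- (a) A module state that is pushed to $a$ throughout, and is visited $2K\tau$ times, is locked on $a$ at time $v$.
- (b) Each chain state is visited at least $8K\tau$ times in any $D/(k+1)$ consecutive steps.
- (c) While $H_{i,0}$ is locked on 0, and before $t^*$, the states $L_i$, $L_{i-1}$ and $L_{i+1}$ receive at least $2K\tau$ visits in $D$, $D/\eta$ and $D/\eta^2$ steps respectively.
- (d) Each module is visited at most $72(v-u)/n+o(\tau)$ times.

*Proof.* For (a), split the interval after $1.5K/\hat\alpha_u$ visits. Item (b) follows from the restart term in (3), since $\rho(H_{i,j})\ge1/(4n(k+1))$. Item (c) follows from (b), (3) and (4), since $H_{i,0}$ plays 0 with probability at least $1-\zeta$.

For (d), fix a module $i$. Let $M_j$ count the visits to module $j$, and let $w_j=0.8^{\operatorname{dist}(i,j)}$ for the distance on the ring. Then $\sum_jw_j\le9$. In (3), the restarts and the state $o$ contribute at most $2(v-u)/n$ to each module. A module state sends weight at most $0.6$ into modules, all of it to its own or adjacent ones. Hence
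$$\sum_jw_jM_j\le\frac{18(v-u)}n+\frac{0.6}{0.8}\sum_jw_jM_j+o(\tau).$$
Since $M_i\le\sum_jw_jM_j$, item (d) follows. ∎

### C.3 Analysis of one phase

Module $i$ is *on* if $L_i$ is locked on 1 and its chain is locked on 0. It is *off* if $\omega_t(L_i)\le0.9\kappa$ and its chain is locked on 1.

Let $\mathcal C_m$ be the property that module $m$ is on, all other modules are off, and $L_{m-1}$ is locked on 0. The property $\mathcal C_0$ holds at $b_0$. Let $X_i[u,v)$ count the plays of action 0 in chain $i$ during $[u,v)$.

**Lemma C.3.** Suppose that $\mathcal C_m$ holds at $b_m$ and that $b_{m+1}<t^*$. Then:

1. The modules other than $m$ and $m+1$ are off throughout the phase, and $L_{m-1}$ is locked on 0 during $[b_m,e_m]$.
2. The phase lasts between $5D/\eta$ and $2D/\eta^2$ steps, and $\mathcal C_{m+1}$ holds at $b_{m+1}$.
3. We have $X_{m+1}[b_m,b_{m+1})\le C\tau/\eta$ and $X_m[e_m,b_{m+1})\le C\tau$.

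If instead $b_m<t^*\le b_{m+1}$, item 1 and the upper bounds in items 2 and 3 hold for the part of the phase before $t^*$. The locks in item 1 then hold up to and including $t^*$.

*Proof.* We argue forward in time, and stop at $t^*$ if it is reached. A lock at time $v$ depends only on pushes before $v$.

*The other modules.* They stay off by (H2) and (P1). In particular module $m+2$ is off, so (P6) pushes $L_{m+1}$ to 1 throughout the phase.

*Before $e_m$.* By (P2), $H_{m+1,k}$ stays locked on 1. By (P6), $L_m$ stays locked on 1. By (P3) and (P4), module $m$ stays on. By (P5), $L_{m-1}$ stays locked on 0. This proves item 1.

Once $L_{m+1}$ has received $2K\tau$ visits, it is locked on 1 and its value exceeds $2/3$. So Lem. C.2(c) gives $e_m-b_m\le D/\eta^2$, and $L_{m+1}$ is visited at most $2K\tau+1$ times during $[b_m,e_m)$. Equation (3) for $L_{m+1}$ then yields $X_{m+1}[b_m,e_m)\le C\tau$.

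*The value of $L_{m+1}$ does not fall back.* It rises from at most $\kappa$ to more than $2/3$ during $[b_m,e_m]$. By Lem. A.2(iii), $y_t(L_{m+1})>0.65$ at some time $t\in[b_m,e_m)$. By (9), $\sigma(\theta_t(L_{m+1}))\ge0.64$ at that time.

The state is pushed to 1, so Lem. A.2(i) keeps this probability above $0.6$ for the rest of the phase. Thus $y(L_{m+1})\ge0.59$, and Lem. A.2(iii) gives $\omega(L_{m+1})\ge1/2$ from $e_m$ on.

*Module $m+1$ turns on.* By (P3) and Lem. C.2, $H_{m+1,0}$ is locked on 0 from time $e_m+D$. Then $L_{m+1}$ is locked on 1 from $e_m+2D$. Applying (P4) successively for $j=1,\dots,k$ shows that module $m+1$ is on from $e_m+3D$ until the phase ends.

*Module $m$ turns off.* From $e_m+3D$, (P5) pushes $L_m$ to 0. Let $f_m$ be the time at which it has received $2K\tau$ further visits. By Lem. C.2(c), $f_m\le e_m+3D+D/\eta$. From $f_m$ on, $L_m$ is locked on 0. By (P1), module $m$ is off from $f_m+D\le b_{m+1}$. This proves item 2.

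*The counts.* Lem. C.2(d) gives $X_{m+1}[e_m,b_{m+1})\le C\tau/\eta$, which completes the first bound. For $X_m$, we split $[e_m,b_{m+1})$ as follows.

- On $[e_m,e_m+3D)$ and $[f_m,f_m+D)$, Lem. C.2(d) gives $C\tau$.
- On $[e_m+3D,f_m)$, equation (3) for $L_m$ gives $2K\tau/g+o(\tau)$.
- After $f_m+D$ the chain is locked on 1, so (4) gives at most $5\zeta D/\eta+o(\tau)\le\tau$. ∎

By induction, Lem. C.3 applies to every phase that begins before $t^*$. Before $t^*$, any $n$ consecutive phases last at most $3nD/\eta^2=\eta\tau/\zeta$ steps. Over such a period, plays of actions that have probability at most $\zeta$ therefore number at most $\eta\tau+o(\tau)$, by (4).

### C.4 The cycle never stops

**Lemma C.4.** We have $t^*=\infty$.

*Proof.* Suppose that $t^*$ is finite, with $b_m<t^*\le b_{m+1}$. We show that both hypotheses hold at $t^*$, which is a contradiction.

**Control of (H2).** Take $i\not\equiv m,m+1$, represented by an integer with $m+2-n\le i\le m-1$. If $i=m-1$ and $t^*\le e_m$, then $L_i$ is locked on 0 at $t^*$, and Lem. C.1 gives the claim.

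Otherwise let $u=e_{i+1}$ if $i+1\ge0$, and $u=t_0$ if not. Then $u<t^*$, and $L_i$ is locked on 0 at time $u$. The interval $[u,t^*)$ meets only phases with indices in $\{i+1,\dots,i+n-2\}$. On this interval:

- module $i$ is off;
- module $i+1$ is off, except possibly during $[e_{i+1},b_{i+2})$;
- module $i-1$ is off, except possibly during phase $i+n-2$.

By (3), the number $N$ of visits to $L_i$ during $[u,t^*)$ satisfies
$$N\le\zeta(t^*-u)+N_{o,1}+gX_i+\eta X_{i+1}+\eta^2X_{i-1}+gN_{L_{i-1},0}+o(\tau).$$
Each of the first three terms is at most $\eta\tau+o(\tau)$. By item 3 of Lem. C.3, each of the next two is at most $C\eta\tau$.

For the last term, module $i$ is off, so $\Delta_t(L_{i-1})\ge0.99$ throughout. By Lem. A.2(i), once $L_{i-1}$ has been visited $1.1/\hat\alpha_u$ times, we have $z(L_{i-1})\ge0.05$ for the rest of the interval. Hence $N_{L_{i-1},0}\le1.1/\hat\alpha_u+\eta\tau+o(\tau)$. Since $g<0.55$,
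$$N\le\frac{0.61}{\hat\alpha_u}+C_1\eta\tau ,\tag{11}$$
where $C_1$ depends only on $\gamma$ and $g$. We now show that these visits are too few to change either the policy or the value.

*Case $N\le0.8/\hat\alpha_u$.* Lem. A.2(ii) with $d=1.01$ gives
$$z_t(L_i)\le-0.95+0.808+o(1)\le-0.05\quad\text{on }[u,t^*].$$
So $y_t(L_i)\le0.65\kappa$ on $[u,t^*)$. Lem. A.2(iii) then gives $\omega_{t^*}(L_i)\le0.8\kappa+o(1)\le0.9\kappa$.

*Case $N>0.8/\hat\alpha_u$.* By (11), $0.19/\hat\alpha_u<C_1\eta\tau$. This implies $N\le5C_1\eta\tau$. It also implies $1/\hat\alpha_u\le\tau/2$, and so $\tau\le2/\beta_u$. By (H1) and (10), $|\bar\delta_{t+1}|\le7$ at each visit to $L_i$. Therefore
$$\omega_{t^*}(L_i)\le0.8\kappa+7\beta_uN\le0.8\kappa+70C_1\eta\le0.9\kappa .$$

**Control of (H1).** Group the phases into *laps* of $n$ consecutive phases, and fix a module state $s$. When its module is off, $|\omega_t(s)|\le0.9\kappa$ by (10) and Lem. C.1. At other times $|\omega_t(s)|\le2$.

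In a complete lap, the module is off except during two phases. By item 2 of Lem. C.3, these occupy a fraction at most $1/(n\eta)$ of the lap. The average $\langle\omega_t(s)\rangle$ over the lap thus has absolute value at most
$$0.9\kappa+\frac2{n\eta}\le0.94\kappa.$$

For a lap $[u,v)$, let $\lambda=\sum_{t=u}^{v-1}\xi_t$. Since the target is slowest, $\lambda=O(\xi_u\tau_u)=o(1)$. Step 5 gives
$$\bar\omega_v(s)=(1-\lambda)\bar\omega_u(s)+\lambda\big(\langle\omega_t(s)\rangle+o(1)\big).$$
By induction, $|\bar\omega(s)|\le0.95\kappa$ at the start of every lap that begins before $t^*$. Within a lap, $\bar\omega(s)$ moves by $o(1)$. Hence (H1) holds at $t^*$. ∎

### C.5 End of the proof of Th. 6.1

**Item 2.** By Lems. C.3 and C.4 there are infinitely many phases. Each $z_t(L_i)$ is at least $0.95$ infinitely often and at most $-0.95$ infinitely often. So $(\theta_t)$ does not converge.

Under any policy, all true values and action values are bounded in absolute value by $1.05/(1-0.6)<3$. In a module that is off,
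$$|V_{\theta_t}(H_{i,j})|\le3\zeta+g|V_{\theta_t}(H_{i,j-1})|,$$
where the last term is absent for $j=0$. These values are therefore at most $7\zeta$ in absolute value. Likewise $|V_{\theta_t}(o)|\le3\zeta$. At most two modules are not off, so for all $t\ge t_0$,
$$|J(\theta_t)|\le7\zeta+3(\zeta+2/n)\le16/n\le\varepsilon .$$
The bounds of Appendix A hold for all $u\ge t_0$ with probability tending to one, uniformly on $\mathcal U$. This proves item 2.

**The optimal return.** For $\theta\equiv B$ we obtain in turn
$$V_\theta(H_{i,j})\ge-7\zeta,\qquad V_\theta(L_i)\ge1-10\zeta,\qquad V_\theta(o)\ge g-\tfrac14-12\zeta.$$
Hence $J_*\ge\frac12(g-\frac14)-10\zeta=\frac18+5\kappa-10\zeta\ge\frac18$.

**Item 1.** Fix any $t_0$ and any initialization. By item 2 and the Markov property, it suffices to find finite paths of positive probability that end in $\mathcal U$ at arbitrarily late times.

Every action leads to $\dagger$ with positive probability, and $\rho$ has full support. So we may take $S_{t+1}=\dagger$ at every step and use restarts to visit all states in cyclic order. Along such a path,
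$$\limsup|\omega_t(\dagger)|\le\gamma\limsup|\bar\omega_t(\dagger)|\le\gamma\limsup|\omega_t(\dagger)|,$$
so both values at $\dagger$ tend to zero.

Give each $s\ne\dagger$ a goal value $x(s)\in[-1.05,1]$, and choose the outcomes at $s$ as follows.

- If $\omega_t(s)\le x(s)$, take action $a^\circ(s)$ and reward noise $+4$.
- Otherwise, take the other action and reward noise $-4$.

For large $t$, both TD errors are at least $1$ in the first case and at most $-1$ in the second. In either case $\theta_t(s)$ moves toward $(2a^\circ(s)-1)B$ by at least a constant times $\alpha_t$, until it is clipped there. Also, $\omega_t(s)$ takes a step in the direction of $x(s)$ whose size is between $\beta_t$ and $O(\beta_t)$.

First use the goals $x\equiv0$. The logits reach the required endpoints, $\omega_t\to0$, and hence $\bar\omega_t\to0$. At a late time $t$, switch to the goals $x(s)=R(s,a^\circ(s))$. The critic comes within $\kappa/100$ of them in $O(1/\beta_t)$ steps. During these steps the target moves by $O(\xi_t/\beta_t)=o(1)$. The path then ends in $\mathcal U$, as required. ∎
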